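# HOW LONG DOES MÖBIUS LEARNING LEAD? ROBUST GAINS AND REVERSAL TIMES FOR CYCLIC DEPTH FOLDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Möbius Learning trains a looped network on every cyclic shift of its block order. On a hidden Markov prediction task with weak persistence $\rho$, it is known to beat standard looping by a margin of order $\rho^6$ at training time $\rho^{-2}\log(1/\rho)$, provided that both start from an exactly symmetric reset. We remove the symmetry requirement and determine how long the lead lasts. The gain holds on an open ball of initializations in the full parameter space, whose radius, of order $\rho$, is optimal up to a constant. At the exact reset, we compute the times at which the lead begins and ends, including their leading constants. Under an explicit condition, it ends on the scale $\rho^{-10}$. This long lifetime is exceptional: for almost every small perturbation, standard looping overtakes within time $O(\rho^{-5})$ and then builds a lead of order $\rho^6$. All results concern gradient descent on every parameter of the original network.

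## 1 INTRODUCTION

Looped models obtain depth by repeating a sequence of blocks (Dehghani et al., 2019; Geiping et al., 2025). Möbius Learning also varies where that sequence is entered, so that each block is trained at every position (Zhu, 2026; Anonymous, 2026). Theorem 1 of Anonymous (2026) justifies this choice in a controlled model. For sequence length $T$, emission parameter $p$, and persistence $\rho\downarrow0$, it gives

$$\text{standard risk}-\text{Möbius risk}=\frac{T-2}{2T}p^2(1-p)^4\rho^6+o(\rho^6)$$

at training times of order $\rho^{-2}\log(1/\rho)$.

That theorem starts from an exact *paired reset*. From this point the Möbius blocks remain identical, so the result does not distinguish cyclic training from weight tying. It also covers one time window. The appendix of that paper gives bounds from which a lead follows up to the scale $\rho^{-8}$, but it does not locate an end to the lead.

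**Question:** *Does the advantage survive without exact symmetry, and when does it end?*

Our contributions are:

- **Gain without symmetry.** We determine the leading risk gap on an open set of initializations with unpaired neurons and distinct blocks. The earlier formula is a special case (Theorem 1).
- **Lifetime at the reset.** We follow the gap through five time scales and compute both times at which the lead changes hands (Theorem 2).
- **Generic reversal.** For almost every initialization in the open set, standard looping is ahead by time $O(\rho^{-5})$. The exponent is sharp, and the reversed gap reaches the order of the original gain (Theorem 3).

## 2 METHODOLOGY

We use the task, network, and optimizer of Anonymous (2026, Appendix E.1).

### 2.1 Prediction Task and Network

**Data.** Stationary hidden states $S_t$ and tokens $X_t$ take values in $\{-1,1\}$, with

$$\mathbb P(S_{t+1}=s'\mid S_t=s)=\frac{1+\rho ss'}2,\qquad \mathbb P(X_t=\sigma\mid S_t=s)=\frac{1+\sqrt p\,\sigma s}2 .\tag{1}$$

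At each position $1\le t\le T$, the network predicts $X_{t+1}$ from $X_{1:t}$. A logit $z$ incurs loss $\log(2\cosh z)-zX_{t+1}$.

**Network.** An embedding sets $h_t=E_{X_t}$. With $h_0=0$, the $B$ blocks and the head are

$$\begin{aligned}[T_i(h)]_t&=h_t+d_i+\sum_{l=1}^6v_{il}\,\mathrm{ReLU}(w_{il}h_t+\pi_{il}h_{t-1}+b_{il}),\\ H(h)&=r_+\mathrm{ReLU}(a_+h+b_+)+r_-\mathrm{ReLU}(a_-h+b_-)+b_{\rm out}.\end{aligned}\tag{2}$$

The parameter vector $\Theta$ has $25B+9$ entries.

### 2.2 Objectives and Initialization

**Cyclic paths.** We number blocks backward from the output, modulo $B$. At loop depth $L$, path $i$ applies $T_{i+BL-1},\dots,T_{i+1},T_i$ and then the head. Standard looping uses path $1$ alone ($P_e=1$ entrance). Möbius Learning uses all paths ($P_e=B$).

The objective $R$ averages expected loss over positions and the paths in use. Training is

$$\Theta_{n+1}=\Theta_n-\eta\nabla R(\Theta_n),\tag{3}$$

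and $\mathcal R_{P_e,L}(N)$ denotes the risk after $N$ updates.

**Initialization.** Define $\Theta^\circ$ as follows. In each block, neurons 1–3 have $(v,w,\pi,b)$ equal to $(1,1,0,\frac12)$, $(-1,1,0,-\frac12)$, and $(-1,1,0,0)$. Neurons 4–6 are their mirror images $(-v,-w,-\pi,b)$. Further, $E_{\pm1}=a_\pm=\pm1$, and all other entries vanish. Both methods start from

$$\Theta_0=\Theta^\circ+\rho x+o(\rho),\qquad x\in\mathbb R^{25B+9}.\tag{4}$$

The *paired reset* differs from $\Theta^\circ$ only by $r_\pm=\pm\omega\rho$, with $\omega\ge0$.

Let $\mathcal S$ be the subspace in which neurons 4–6 mirror neurons 1–3, $d_i=b_{\rm out}=0$, $E_{-1}=-E_1$, and $(r_-,a_-,b_-)=(-r_+,-a_+,b_+)$. It contains every paired reset, and it allows distinct blocks.

## 3 THEORETICAL UNDERSTANDING OF THE RISK GAP

### 3.1 Theoretical Setting

Fix $B\ge2$, $T\ge4$, $L\ge1$, $p\in(0,1)$, and $0<\eta\le\frac12$. All statements concern $\rho\downarrow0$ and hold uniformly over the indicated updates. Write

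$$\tau=\eta N,\qquad \ell_\rho=\log(1/\rho),\qquad \mathcal D(N)=\mathcal R_{1,L}(N)-\mathcal R_{B,L}(N).$$

Thus $\mathcal D>0$ means that Möbius Learning leads. With $\bar p=1-p$, $w_j=(T-j)/T$, and $\nu=(T-1)/T^2$, set

$$\begin{gathered}A_k=\tfrac12w_kp^2\bar p^{2k},\qquad \mu_k=3w_kp^2\bar p^{2k-2},\qquad \gamma_T=\nu p^2\bar p^2,\qquad \Lambda_T=\tfrac12p^2\gamma_T,\\ \chi=\frac{p^2\bar p^3[2-(T-1)p]}{(T-1)(T-2)(T-3)},\qquad C_T=\tfrac12w_3\chi^2 .\end{gathered}\tag{5}$$

The earlier margin is $A_2\rho^6$.

### 3.2 Learning across Depth Roles without Symmetry

**Theorem 1 (Population margin on an open set).** *There is an open set $\mathcal O\subset\mathbb R^{25B+9}$ containing $\mathcal S$ such that, for each $x\in\mathcal O$ and $S>0$, some $\Gamma$ gives*

$$\mathcal D(N)=\rho^6\big[G_x(\rho^4\tau)+o(1)\big],\qquad \Gamma\rho^{-2}\ell_\rho\le\tau\le S\rho^{-4}.\tag{6}$$

*The function $G_x(s)$ is continuous in $(x,s)$. For $x\in\mathcal S$,*

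$$G_x(s)=A_2\big(1-\hat\beta_2/\bar p\big)^2e^{-\mu_2s},\qquad \hat\beta_2=x_{\pi_{21}}-x_{\pi_{22}}-x_{\pi_{23}}.\tag{7}$$

Equation (23) gives $G_x$ on all of $\mathcal O$.

At a paired reset, $G_x(0)=A_2$. The earlier formula therefore survives every perturbation of size $o(\rho)$. By continuity, a margin of at least $A_2\rho^6/2$ holds in the early window for every $x$ in a fixed ball. The corresponding radius, of order $\rho$, is optimal: by (7), the margin vanishes at this order when $\hat\beta_2=\bar p$.

The mechanism does not need equal weights. Every block is last on some path, so the loss forces all blocks to learn the same lag-one rule. Their composition then supplies the lag-two coefficient.

### 3.3 Lifetime of the Advantage at the Paired Reset

**Theorem 2 (Crossing times at the reset).** *Let $B\ge5$ and $T\ge6$, and start exactly at a paired reset. For every $S>0$ there is $\Gamma$ such that, for $k=2,3,4,5$ and $\Gamma\rho^{2-2k}\ell_\rho\le\tau\le S\rho^{-2k}$,*

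$$\mathcal D(N)=\rho^{2k+2}\big[A_ke^{-\mu_k\rho^{2k}\tau}-C_T\mathbf 1_{\{k=5\}}+o(1)\big].\tag{8}$$

*Suppose also that $0<C_T<A_5$, and put*

$$\tau_-=\frac{2B}{\mu_1}\rho^{-2}\ell_\rho,\qquad \tau_+=\frac{\log(A_5/C_T)}{\mu_5}\rho^{-10}.\tag{9}$$

*For every fixed $\epsilon\in(0,1)$ and all small $\rho$, the ranking is as follows.*

| Training time | Strictly lower risk |
|---|---|
| $\epsilon\rho^{-2}\le\tau\le(1-\epsilon)\tau_-$ | Standard looping |
| $(1+\epsilon)\tau_-\le\tau\le(1-\epsilon)\tau_+$ | Möbius Learning |
| $(1+\epsilon)\tau_+\le\tau\le S\rho^{-10}$ | Standard looping |

The condition $0<C_T<A_5$ holds for each $p$ when $T$ is large, and for every $T\ge6$ when $p=\frac12$. If $C_T>A_5$, then (8) places a reversal between the scales $\rho^{-8}$ and $\rho^{-8}\ell_\rho$.

Möbius Learning settles on a geometric history filter, whose error at lag three costs $C_T\rho^{12}$. Standard looping fits lags one at a time and passes this level while learning lag five.

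### 3.4 Reversal under Generic Initialization

**Theorem 3 (Generic reversal).** *Let $B\ge3$. There is $c_*>0$, independent of $x$, such that for Lebesgue-almost every $x\in\mathcal O$ there are $S,\Gamma,c>0$ with*

$$\begin{aligned}\mathcal D(N)&<0, &&S\rho^{-5}\le\tau\le c\rho^{-6},\\ -(\Lambda_T+o(1))\rho^6\le\mathcal D(N)&\le-c_*\rho^6, &&\Gamma\rho^{-5}\ell_\rho\le\tau\le c\rho^{-6}.\end{aligned}\tag{10}$$

*The exponent $5$ is sharp. On an open set of $x$ accumulating at every paired reset, there are $\Gamma',c'>0$ with $\mathcal D(N)>0$ for $\Gamma'\rho^{-4}\ell_\rho\le\tau\le c'\rho^{-5}$.*

The Bayes predictor gives slightly less weight to the current token once an earlier token is available. Standard looping can express this correction by multiplying an asymmetry in its last block by an offset in its third-last block. Möbius Learning drives every such offset to zero, because each block must also serve second-last.

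## 4 APPLICATIONS AND IMPLICATIONS

**Random initialization.** Add independent $\mathcal N(0,\sigma^2\rho^2)$ noise to every entry of a paired reset. Let $\rho\downarrow0$ and then $\sigma\downarrow0$. With probability tending to one, the same pair of runs shows a Möbius lead of order $\rho^6$, followed by a standard-looping lead of that order.

**Interpreting late comparisons.** By Theorems 2 and 3, the reset and its generic perturbations rank the methods in opposite orders at time $c\rho^{-6}$. The early comparison at the reset is representative of nearby initializations, while this later one is not.

## AI USE STATEMENT

A language model developed the proofs and wrote this manuscript. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No experiments are used. Appendix C proves all three theorems from Section 2 without assuming results of Anonymous (2026).

## A LIMITATIONS AND FUTURE WORK

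We fix $B,T,L,p,\eta$, use population gradients, and give no rates for the $o(1)$ terms. Initializations lie within $O(\rho)$ of $\Theta^\circ$, and nothing is asserted beyond the stated horizons. Theorem 3 identifies the order of the reversed gap but not its constant.

Both reversals involve finite-length effects: $\Lambda_T\asymp T^{-1}$ and $C_T\asymp T^{-4}$ for large $T$. A joint limit in $T$ and $\rho$ may therefore behave differently. The results do not rank the methods for large Transformers.

## B ADDITIONAL RELATED WORK

### B.1 Cyclic Training and Weight Sharing

The closest work is Appendix E of Anonymous (2026). At the paired reset, it identifies the stage scales and plateau constants $A_k$ (Lemma E.3) and the calibration of the head bias (Lemma E.23). It also gives $C_T$ as a lower-bound constant (Lemmas E.25–E.27). We reuse these ideas in Subsection C.4, and Lemma C.4 rederives its calculation of the optimal filter.

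Theorem 2 adds the exponential profiles, the attainment of $C_T$ by gradient descent, and both crossing times. Theorems 1 and 3 treat initializations outside that analysis.

Yang et al. (2021) prove that weight sharing accelerates the training of deep linear networks, and they advocate sharing early and unsharing later. Their sharing is imposed directly. In Theorem 1, the blocks come to agree through the loss.

### B.2 Learning on Separated Time Scales

Reduction to slow motion along a manifold is a classical method (Katzenberger, 1991), applied to learning by Li et al. (2022) and Boursier et al. (2025). Berthier et al. (2023) and Gerbelot & Mourrat (2026) study hierarchies of time scales in two-layer networks.

Lemma C.2 is a discrete variant with several contraction rates, and it uses the usual Polyak–Łojasiewicz bound on path length. Identifying successive potentials by minimization follows the idea of Anzellotti & Baldo (1993).

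## C THEORY: MODEL, RESULTS, AND PROOFS

**Proof roadmap.** Subsection C.1 expands the network and the Bayes predictor. Subsection C.2 reduces each training stage to a gradient flow. Subsections C.3, C.4, and C.5 prove Theorems 1, 2, and 3.

### C.1 Gate region and output expansion

At $\Theta^\circ$, every hidden state equals $X_t$ and every preactivation is nonzero. Neurons 1–3 are active exactly when $X_t=1$, and neurons 4–6 exactly when $X_t=-1$. These gates and those of the head persist on a fixed ball $\mathcal G$ about $\Theta^\circ$. Summing over the neurons active for token $\sigma$, define

$$g_i(\sigma)=d_i+\sum_lv_{il}(\sigma w_{il}+b_{il}),\quad \alpha_i(\sigma)=1+\sum_lv_{il}w_{il},\quad \beta_i(\sigma)=\sum_lv_{il}\pi_{il},$$

and let $m(\sigma)=r_\sigma a_\sigma$. All these quantities vanish at $\Theta^\circ$. The six values of $(g_i,\alpha_i,\beta_i)$ can be varied independently by parameter directions of bounded norm, using $(w,\pi,b)$ of neurons 1 and 4.

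A function $\phi$ of one token is evaluated at $X_t$ unless stated otherwise. We write $\phi^{\rm o}=(\phi(1)-\phi(-1))/2$, and call $\theta_i=(g_i(1)+g_i(-1))/2$ the *offset* of block $i$.

Let $\mathsf S$ delay a sequence by one position, with zero padding. On $\mathcal G$, block $i$ acts on $y=h-X$ by

$$y\mapsto\lambda_i+\alpha_iy+\beta_i\mathsf Sy,\qquad \lambda_i=g_i+\beta_i\mathsf SX .$$

Put $\delta=\max\{\rho,\|\Theta-\Theta^\circ\|\}$, and let $y$ be the deviation entering the last call of path $i$. The logits of that path satisfy

$$\begin{aligned}z^{(i)}&=H(X)+m\lambda_i+m\alpha_iy+m\beta_i\mathsf Sy,\\ y&=\lambda_{i+1}+\alpha_{i+1}\lambda_{i+2}+\beta_{i+1}\mathsf S\lambda_{i+2}+O(\delta^3).\end{aligned}\tag{11}$$

When $BL=2$, read $\lambda_{i+2}$ as $E_X-X$.

**Descent.** At $(\Theta,\rho)=(\Theta^\circ,0)$, the Hessian of $R$ is that of $\frac14\sum_\pm(r_\pm+b_{\rm out})^2$, with norm $3/2$. Shrink $\mathcal G$ so that $\|\nabla^2R\|\le7/4$ there for small $\rho$. While the iterates stay in $\mathcal G$,

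$$R_{n+1}\le R_n-\tfrac\eta2\|\nabla R_n\|^2,\qquad \|\Theta_n-\Theta_{n'}\|^2\le2\eta(n-n')(R_{n'}-R_n)\quad(n'\le n).\tag{12}$$

**Output geometry.** Give logits the inner product that averages over paths, positions, and independent uniform tokens. This space is finite-dimensional, so all its norms are equivalent. Let $\mathcal L$ consist of the functions of the form $\phi+\phi'\mathsf SX$ on each path. It is closed under multiplication by functions of $X_t$, and $\equiv$ denotes equality modulo $\mathcal L$.

Put $\iota_t=\mathbf 1_{\{t\ge2\}}-w_1$ and $\psi=\iota X$, so that $\|\iota\|^2=\|\psi\|^2=\nu$. The space $\mathcal L$, the vectors $\iota$ and $\psi$, and the space of functions $\phi(X_{t-1})X_{t-2}$ are mutually orthogonal. If $\lambda=g+\beta\mathsf SX$ has offset $\theta$, direct averaging gives

$$\phi\,\mathsf S\lambda\equiv\phi\,[\theta\iota+\beta(X_{t-1})X_{t-2}],\qquad \langle\psi,\phi\,\mathsf S\lambda\rangle=\nu\phi^{\rm o}\theta,\qquad \langle\psi,\phi\,\mathsf Sy\rangle=O(|\phi^{\rm o}|\|y\|).\tag{13}$$

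The last bound holds for every causal $y$.

**Bayes predictor.** Let $q_t=p^{-1/2}\mathbb E[S_t\mid X_{1:t}]$ and $q_0=0$. Bayes' rule gives
$$q_t=X_t+\frac{\bar p\rho q_{t-1}}{1+p\rho X_tq_{t-1}}.$$
Expanding the optimal logit $z^*_t=\operatorname{artanh}(p\rho q_t)$ yields

$$z^*=\big[p\rho+(p^3/3-w_1p^2\bar p)\rho^3\big]X+p\bar p\rho^2\mathsf SX+p\bar p^2\rho^3\mathsf S^2X-e_0+O(\rho^4),\tag{14}$$

where $e_0=p^2\bar p\rho^3\psi$. Note that $\frac12\|e_0\|^2=\Lambda_T\rho^6$.

Write $e=z-z^*$, and let $\mathcal E$ be the excess of $R$ over the Bayes risk. Then $\mathcal E\asymp\|e\|^2$ on $\mathcal G$. Let $\varpi_0=1+O(\rho)$ be the density of the prefix law relative to uniform tokens. When $z=O(\rho)$, Taylor's theorem gives

$$\mathcal E=\tfrac12\langle\varpi e,e\rangle,\quad \varpi=\varpi_0+O(\rho^2),\qquad DR[v]=\big\langle e+O(\rho\|e\|),Dz[v]\big\rangle.\tag{15}$$

### C.2 Reduction of one training stage

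Set $W(x,\rho)=\rho^{-2}\mathcal E(\Theta^\circ+\rho x)$. This function is smooth through $\rho=0$, and (3) becomes $x_{n+1}=x_n-\eta\nabla W(x_n,\rho)$. Estimates in $x$ are locally uniform. A smooth $O(\rho^j)$ remainder is $\rho^j$ times a smooth function, so it may be differentiated in $x$.

A *graded form of order $a$ along $\mathcal M$* is a representation, near $\mathcal M$,

$$W=W_*(\rho)+Q+\rho^aU(x,\rho),\qquad Q=\tfrac12\sum_{j\le k}\rho^{2j}\|f_j(x,\rho)\|^2,\qquad 2k<a.\tag{16}$$

Here $U$ and the vector-valued $f_j$ are smooth, and $f(\cdot,0)=(f_j(\cdot,0))_j$ is a submersion with zero set $\mathcal M$. Some indices may be absent, and the largest one present is the *top level* $k$. The *potential* is the restriction of $U(\cdot,0)$ to $\mathcal M$. The function $W$ itself is a form of order zero, with $Q=0$.

**Lemma C.1 (Identification and refinement).**

*(a) The potential at $\bar x\in\mathcal M$ is the minimum of $\liminf\rho^{-a}(W(x_\rho,\rho)-W_*)$ over families $x_\rho=\bar x+O(\rho)$.*

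*(b) If the potential is a constant $v$, there is a form of order $a+1$ along $\mathcal M$.*

*(c) Suppose that $a$ is even and the potential is $v+\frac12\|\phi\|^2$, where $\phi$ is smooth and $\phi|_{\mathcal M}$ is a submersion at its zeros. Then there is a form of order $a+1$ along $\mathcal M\cap\{\phi=0\}$, with $f_{a/2}=\phi$.*

*In (b) and (c), $W_*$ increases by $v\rho^a$ and each old $f_j$ changes by $O(\rho^{a-2j})$.*

*Proof.* For (a), use $Q\ge0$, and solve $f(x_\rho,\rho)=0$ by the implicit function theorem.

For (c), Hadamard's lemma and a partition of unity give smooth $b_j$ and $U'$ with
$$U=v+\tfrac12\|\phi\|^2+\sum_j\langle b_j,f_j\rangle+\rho U'.$$
Replace $f_j$ by $f_j+\rho^{a-2j}b_j$. Completing the squares leaves terms of order $\rho^{2a-2j}=O(\rho^{a+1})$. Omitting $\phi$ proves (b). □

**Lemma C.2 (One training stage).** *Consider a form of order $a$ and top level $k$. Let $\zeta:[0,S]\to\mathcal M$ be a gradient flow of its potential in the induced metric. Suppose that indices $n_0(\rho)$ satisfy*

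$$x_{n_0}\to\zeta(0),\qquad W_{n_0}-W_*=o(\rho^{2k}),\qquad \eta n_0=o(\rho^{-2k}\ell_\rho).\tag{17}$$

*Then, uniformly for $n_0\le n'\le n$ and $\tau=\eta n\le S\rho^{-a}$,*

$$x_n=\zeta(\rho^a\tau)+o(1),\qquad Q_n\le e^{-c\rho^{2k}\eta(n-n')}Q_{n'}+C\rho^{2a-2k}.\tag{18}$$

*If also $\tau\ge\Gamma\rho^{-2k}\ell_\rho$ with $\Gamma$ large, then*

$$W_n=W_*+\rho^a\big[U(\zeta(\rho^a\tau),0)+o(1)\big].\tag{19}$$

*Proof.* Stop the iterates on leaving a small compact neighborhood of $\zeta([0,S])$.

**1. Contraction.** On a slightly larger neighborhood, the submersion property gives $\|\nabla Q\|^2\ge c\rho^{2k}Q$. Also $\|\nabla^2Q\|\le2$, because $\nabla_x^2W=\nabla^2_\Theta R$. Since $\eta\le\frac12$,

$$Q_{n+1}\le Q_n-\eta\langle\nabla Q,\nabla W\rangle+\tfrac\eta2\|\nabla W\|^2=Q_n-\tfrac\eta2\|\nabla Q\|^2+\tfrac\eta2\rho^{2a}\|\nabla U\|^2.$$

This proves the second bound in (18) up to the stopping time. In particular $Q=o(\rho^{2k})$, so $f(x_n,\rho)\to0$. Each step has length $o(1)$ and stays in the larger neighborhood.

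**2. Initial transient.** Let $n_1\ge n_0$ be the first index with $Q\le\rho^a$. Before $n_1$ we have $\|\nabla Q\|^2\ge c\rho^{2k+a}\gg\rho^{2a}$. Hence $Q_{n+1}\le Q_n-\frac\eta4\|\nabla Q\|^2$, and

$$\|x_{n+1}-x_n\|\le2\eta\|\nabla Q\|\le C\rho^{-k}\big(\sqrt{Q_n}-\sqrt{Q_{n+1}}\big).$$

The transient therefore has length $o(1)$ and duration $O(\rho^{-2k}\ell_\rho)=o(\rho^{-a})$.

**3. Slow motion.** After $n_1$, descent gives $\sum\eta\|\nabla W\|^2\le C\rho^a$. The linear interpolants in $s=\rho^a\eta(n-n_1)$ are thus bounded in $H^1$. Along a subsequence they converge uniformly and weakly in $H^1$ to a curve in $\mathcal M$ starting at $\zeta(0)$.

Let $\Pi_\rho(x)$ project orthogonally onto $\ker D_xf(x,\rho)$. Since $\Pi_\rho\nabla Q=0$, on each step
$$\Pi_\rho(x_n)\,\frac{dx}{ds}=-\Pi_\rho(x_n)\nabla U(x_n,\rho).$$
This identity passes to the limit. The limiting velocity is tangent to $\mathcal M$, so the limit is the gradient flow $\zeta$. Consequently the iterates do not exit before time $S\rho^{-a}$, and (18) follows. For large $\Gamma$, (18) gives $Q=o(\rho^a)$, which proves (19). □

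**Passing between stages.** Suppose that Lemma C.1(c) applies and $\zeta(s)$ converges to a zero of $\phi$ as $s\to\infty$. Let $S$ grow sufficiently slowly as $\rho\downarrow0$. A diagonal argument then gives (17) for the refined forms with top level $a/2$. The iterates remain bounded up to that index.

### C.3 Proof of the margin without symmetry

A hat denotes the differential at $\Theta^\circ$ applied to $x$. Thus $\beta_i=\rho\hat\beta_i+O(\rho^2)$, and $\hat H(\sigma)=\sigma\hat m(\sigma)+\hat b_{\rm out}$. Averages over $i$ run over the paths in use.

Let $\Pi_0$ project onto the path-independent functions of $X_t$, and $\Pi_1$ onto their orthogonal complement in $\mathcal L$. By (11) and (14),

$$e^{(i)}=H(X)-p\rho X+mg_i+(m\beta_i-p\bar p\rho^2)\mathsf SX+O(\rho^3).$$

Hence $\rho^{-1}\Pi_0e$ and $\rho^{-2}\Pi_1e$ are smooth, with values at $\rho=0$

$$\phi_0=\hat H-pX,\qquad \phi_1^{(i)}=\hat m\,(\hat g_i-\operatorname{avg}_j\hat g_j)+(\hat m\hat\beta_i-p\bar p)\mathsf SX.$$

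Put $\mathcal M_0=\{\phi_0=0\}$ and $\mathcal M_1=\{\phi_0=\phi_1=0\}$. On the affine space $\mathcal M_0$ we have $\hat m(\sigma)=p-\sigma\hat b_{\rm out}$. On $\mathcal M_1$ we have $\hat m(\pm1)\ne0$. Varying $r_\pm$, $\hat g_i$, and $\hat\beta_i$ shows that $(\phi_0,\phi_1)$ is a submersion there.

Within $O(\rho)$ of a point of $\mathcal M_1$, (11), (13), and (14) give

$$e^{(i)}\equiv e_0+p\bar p\rho^3\big[\hat\theta_{i+1}\iota+(\hat\beta_{i+1}(X_{t-1})-\bar p)X_{t-2}\big]+O(\rho^4).\tag{20}$$

**Lemma C.3 (The first potentials).** *The function $W$ has a form of order 2 along $\mathcal M_0$ and a form of order 4 along $\mathcal M_1$, both with $W_*=0$. Their potentials are $\frac12\|\phi_1\|^2$ and*

$$\Lambda_T+\operatorname{avg}_i\Big[\frac{A_2}2\sum_{\sigma=\pm1}\Big(1-\frac{\hat\beta_{i+1}(\sigma)}{\bar p}\Big)^2+\frac{\gamma_T}2\hat\theta_{i+1}^2\Big].\tag{21}$$

*Proof.* The potential of order zero is $\frac12\|\phi_0\|^2$. Apply Lemma C.1 repeatedly, using $\mathcal E=\frac12\|e\|^2(1+O(\rho))$.

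Within $O(\rho)$ of a point of $\mathcal M_0$, we can solve $\Pi_0e=0$. This leaves $e=\rho^2\phi_1+O(\rho^3)$, and projection by $\Pi_1$ gives the matching lower bound for every family. The potentials of orders 1 and 2 are therefore $0$ and $\frac12\|\phi_1\|^2$.

Near $\mathcal M_1$ we can solve $\Pi_0e=\Pi_1e=0$. Projecting (20) onto $\mathcal L^\perp$ shows in the same way that the next two potentials are $0$ and (21). □

*Proof of Theorem 1.* **1. Head startup.** For each fixed $n$, the iterate $x_n$ converges to the corresponding gradient iterate for $\frac12\|\phi_0\|^2$. Those iterates converge to the orthogonal projection of $x$ onto $\mathcal M_0$. Letting $n_0\to\infty$ slowly gives (17) for the form of order 2.

**2. First lag.** The subspace $\mathcal S$ is the fixed space of the orthogonal mirror map that sends $z(X)$ to $-z(-X)$. This map preserves $R$, so the gradient flows preserve $\mathcal S$. On $\mathcal S\cap\mathcal M_0$ we have $\hat m=p$, and $\frac12\|\phi_1\|^2$ is a convex quadratic with minimum zero. For $x\in\mathcal S$, the flow thus converges to a point of $\mathcal M_1$ with $\hat m=p$.

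Define $\mathcal O$ as the set of $x$ for which this flow converges, under both methods, to a point of $\mathcal M_1$ with $\hat m(\pm1)>0$. Near such a point, the potential $U$ satisfies $\|\nabla U\|^2\ge cU$. Nearby trajectories therefore converge to $\mathcal M_1$, with remaining length $O(\sqrt U)$. Together with continuous dependence over finite times, this shows that $\mathcal O$ is open and that the limits are continuous in $x$. From now on we retain only the part of $\mathcal M_1$ with $\hat m>0$.

**3. Standard looping.** So far only the head and the temporal weights of block 1 have moved in the limit. Potential (21) depends only on block 2, which $\mathcal M_1$ does not constrain. The linear forms $\hat\beta_2(1)$, $\hat\beta_2(-1)$, and $\hat\theta_2$ have orthogonal gradients, with squared norms $3$, $3$, and $\frac74+3+1=\frac{23}4$. The flow is linear, and the two terms in (21) decay at rates $\mu_2$ and $23\gamma_T/2$.

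**4. Möbius Learning.** On $\mathcal M_1$, all $\hat g_i$ agree and $\hat\beta_i=p\bar p/\hat m$. Write $\hat\theta$ for the common offset and $b=\hat b_{\rm out}\in(-p,p)$. Potential (21) becomes

$$\Lambda_T+A_2\frac{b^2(p^2+b^2)}{(p^2-b^2)^2}+\frac{\gamma_T}2\hat\theta^2.\tag{22}$$

The manifold is an orthogonal product of a curve, parametrized by $b$, and a linear space on which $\hat\theta$ is linear. The derivative of the middle term has the sign of $b$. The flow therefore converges, with $b,\hat\theta\to0$. Let $\Lambda_T+\Psi_x(s)$ be the value of (22) along it. Then $\Psi_x(s)$ is continuous in $(x,s)$ and vanishes for $x\in\mathcal S$.

Subtracting the two instances of (19) proves (6), with

$$G_x(s)=\frac{A_2}2\sum_{\sigma=\pm1}\Big(1-\frac{\hat\beta_2(\sigma)}{\bar p}\Big)^2e^{-\mu_2s}+\frac{\gamma_T}2\hat\theta_2^2e^{-23\gamma_Ts/2}-\Psi_x(s).\tag{23}$$

The hats here are evaluated at the initial $x$. On $\mathcal S$, this is (7). □

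### C.4 Proof of the crossing times at the reset

By mirror symmetry, both runs stay in $\mathcal S$. By cyclic symmetry, the Möbius blocks also stay equal. We work in these invariant subspaces with their induced Euclidean metrics.

There a block is $h\mapsto\alpha_ih+\beta_i\mathsf Sh+\gamma_iX$ with scalar coefficients, and the head is $r(a_hh+b_hX)$. Hence $z=\sum_{j<T}u_j\mathsf S^jX$. For bounded $x$, we have $u_j=O(\rho^{j+1})$ for every $j$, and

$$u_j=\rho^{j+1}\big[\hat m\hat\beta_1\cdots\hat\beta_j+O(\rho)\big]\quad(j\le5),\qquad \|\nabla\hat m\|^2=\frac12,\qquad \|\nabla\hat\beta_j\|^2=\frac3{2P_e}.\tag{24}$$

Let $F(u)$ be the risk of this predictor and $F_j=\partial F/\partial u_j$. Let $u^*$ minimize $F$, and put $V_T=F(u^*)$.

**Lemma C.4 (Optimal filter; cf. Anonymous, 2026, Lemma E.25).** *We have*
$$u_j^*=p\bar p^j\rho^{j+1}(1+O(\rho^2)),\qquad u_3^*-(u_2^*)^2/u_1^*=\chi\rho^6+O(\rho^8).$$

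*Proof.* Substitute $u_j=\rho^{j+1}v_j$ in
$$F_i=\frac1T\sum_{t>i}\mathbb E[(\tanh z_t-X_{t+1})X_{t-i}].$$
The expectation of an even product of tokens is a power of $p$ times $\rho^d$, where $d$ sums the gaps in the consecutive pairing of the sorted times. Consider a term of odd degree $n$ in $\tanh z_t$, in which lag $j$ is paired with lag $i$. Its power of $\rho$ is
$$i+n+2(j-i)_++2\sum_{\text{other pairs }\{k,l\}}\max(k,l).$$
Thus $F_i/(w_i\rho^{i+1})$ is analytic in $(v,\rho^2)$. With $\varrho_i=w_{i+1}/w_i$, it equals

$$v_i+p\sum_{j<i}v_j-p+\rho^2\big(p\varrho_iv_{i+1}-K_i/3\big)+O(\rho^4).$$

Here $K_0=v_0^3$, and $K_i=pv_0^3+3v_0^2(v_i+p\sum_{1\le j<i}v_j)$ for $i\ge1$.

The implicit function theorem gives a root $v_j=p\bar p^j+O(\rho^2)$, which is the minimizer by strict convexity. At this root, $K_i=p^3(3-2p)+O(\rho^2)$ for all $i\ge1$. Subtracting consecutive equations gives, for $i\ge2$,
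$$v_i/v_{i-1}=\bar p\big[1+p\rho^2(\varrho_{i-1}-\bar p\varrho_i)\big]+O(\rho^4).$$
Since $\varrho_i=1-1/(T-i)$, we obtain $v_2(v_3/v_2-v_2/v_1)=\chi\rho^2+O(\rho^4)$. □

*Proof of Theorem 2.* In this proof, put $\mathcal E_{P_e}=R-V_T$, $W=\rho^{-2}\mathcal E_{P_e}$, and $\tilde u=u-u^*$. The Hessian of $F$ is $\operatorname{diag}(w_j)+O(\rho)$, so

$$\mathcal E_{P_e}=\tfrac12(1+O(\rho))\sum_jw_j\tilde u_j^2,\qquad F_j=w_j\tilde u_j+O(\rho\|\tilde u\|).\tag{25}$$

**1. Standard looping.** For $1\le k\le5$, consider the affine space $\{\hat m=p,\ \hat\beta_1=\dots=\hat\beta_{k-1}=\bar p\}$. By (24), the equations $\tilde u_0=\dots=\tilde u_{k-1}=0$ are solvable within $O(\rho)$ of each of its points. Induction with Lemma C.1 and (25) gives potential zero at order $2k-1$ and potential $A_k(1-\hat\beta_k/\bar p)^2$ at order $2k$.

The flow moves only $\hat\beta_k$, from $0$ to $\bar p$. Lemma C.2 yields

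$$\mathcal E_1=\rho^{2k+2}\big[A_ke^{-\mu_k\rho^{2k}\tau}+o(1)\big],\qquad \Gamma\rho^{2-2k}\ell_\rho\le\tau\le S\rho^{-2k}.\tag{26}$$

**2. The later Möbius potentials.** The stage $k=1$ is the same, but $B$ times slower. It ends on $\mathcal N=\{\hat m=p,\ \hat\beta_1=\bar p\}$ with $\hat b_h=0$. With equal blocks, the final hidden state is obtained from $X$ by the filter

$$\frac\gamma{1-\alpha-\beta\mathsf S}+(\alpha+\beta\mathsf S)^{BL}\Big(E_1-\frac\gamma{1-\alpha-\beta\mathsf S}\Big).$$

The first term has geometric coefficients. The second contributes $O(\rho^{BL+2})=O(\rho^7)$ to $u$, and $b_h$ affects only $u_0$. Hence, within $O(\rho)$ of $\mathcal N$,

$$u_2=\frac{u_1^2}{u_0}+p\bar p^2\hat b_h\rho^4+O(\rho^5),\qquad u_j=u_1\Big(\frac{u_2}{u_1}\Big)^{j-1}+O(\rho^7)\quad(j\ge3).$$

Comparing with Lemma C.4 by the mean value theorem gives

$$\begin{aligned}\tilde u_2&=p\bar p^2\hat b_h\rho^4+O\big(\rho|\tilde u_0|+\rho|\tilde u_1|+\rho^5\big),\\ \tilde u_j&=-\chi\rho^6\mathbf 1_{\{j=3\}}+O\big(\rho|\tilde u_1|+\rho|\tilde u_2|+\rho^7\big)\qquad(j\ge3).\end{aligned}$$

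These relations give lower bounds in (25). The first is attained by solving $\tilde u_0=\tilde u_1=0$. At a point with $\hat b_h=0$, the second is attained by also solving $\tilde u_2=0$, which changes $\hat b_h$ by $O(\rho)$. Lemma C.1 now gives two forms with $W_*=0$, the intermediate potentials being zero:

- The form of order 6 along $\mathcal N$ has top level 1 and potential $A_2\hat b_h^2$.
- The form of order 10 along $\mathcal N\cap\{\hat b_h=0\}$ has top level 3 and constant potential $C_T$.

The limit of the first stage is stationary for both potentials. In particular, both runs have bounded $x_n$ up to $\tau_1=\Gamma_1\rho^{-2}\ell_\rho$. We take $\Gamma_1$ large, with $\tau_1\ge2\tau_-$.

**3. A sharper first-stage estimate.** Let $\tau\le\tau_1$, $P_e\in\{1,B\}$, and $\Phi=\max_{j\ge1}|F_j|=O(\rho^2)$. By (24),
$$\nabla_\Theta R=F_0(\nabla\hat m+O(\rho))+O(\rho\Phi),\qquad \nabla_\Theta F_0=\nabla\hat m+O(\rho).$$
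Consequently,

$$|F_{0,n+1}|\le(1-\eta/3)|F_{0,n}|+C\eta\rho\Phi_n.\tag{27}$$

Thus $F_0$ and $\tilde u_0$ are $O(\rho e^{-\tau/3}+\rho^3)$.

Put $\vartheta_n=e^{-\tau/3}+\rho$. By (25), $F_1=w_1p\rho^2(\hat\beta_1-\bar p+O(\vartheta_n))$, and $F_j=O(\rho^2\vartheta_n)$ for $j\ge2$. Since $u_0$ does not depend on the temporal weights,

$$\hat\beta_{1,n+1}-\hat\beta_{1,n}=-\frac{\eta\mu_1\rho^2}{2P_e}\big(\hat\beta_{1,n}-\bar p+O(\vartheta_n)\big).$$

Summation gives $\hat\beta_1-\bar p=-\bar pe^{-\mu_1\rho^2\tau/(2P_e)}+O(\rho)$. Hence

$$\sqrt{\mathcal E_{P_e}}=\sqrt{A_1}\,\rho^2e^{-\mu_1\rho^2\tau/(2P_e)}+O(\rho^3),\qquad 6\ell_\rho\le\tau\le\tau_1.\tag{28}$$

The same estimates give $\sum\eta\Phi_n=O(1)$ on $[0,\tau_1]$. Summing (27) then gives $\sum\eta|F_{0,n}|=O(\rho)$. Each update changes $b_h$ by $-\eta rF_0/2$, so $\hat b_h=O(\rho)$ at time $\tau_1$.

**4. The Möbius plateau.** For the form of order 6, (18) gives $Q=O(\rho^{10})$ at time $\tau_1$. Passing to order 10 changes $f_0$ by $O(\rho^6)$ and $f_1$ by $O(\rho^4)$, and adds $f_3=\sqrt{2A_2}\,\hat b_h+O(\rho)$. The new $Q$ is therefore $O(\rho^8)$ at $\tau_1$. This verifies (17), and Lemma C.2 gives

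$$\mathcal E_B=(C_T+o(1))\rho^{12}+O\big(\rho^{10}e^{-c\rho^6\tau}\big),\qquad \tau_1\le\tau\le S\rho^{-10}.\tag{29}$$

Together with (26), this proves (8).

**5. Signs between the windows.** Both risks are nonincreasing. On $[\epsilon\rho^{-2},(1-\epsilon)\tau_-]$, the Möbius exponential in (28) is at least $\rho^{1-\epsilon}$. It exceeds the standard exponential by at least a fixed factor greater than one, so $\mathcal D<0$.

At $\tau_-$, (28) gives $\mathcal E_B=O(\rho^6)$. Starting (18) there, for the form of order 6, gives $\mathcal E_B=o(\rho^6)$ from $(1+\epsilon)\tau_-$ onward. Choose $S'$ large. Equations (26) and (29), with monotonicity, give the following bounds.

| Interval | Lower bound on $\mathcal E_1$ | Upper bound on $\mathcal E_B$ |
|---|---|---|
| $[(1+\epsilon)\tau_-,\tau_1]$ | $(A_2-o(1))\rho^6$ | $o(\rho^6)$ |
| $[\tau_1,S'\rho^{-6}]$ | $c\rho^8$ | $C\rho^{10}$ |
| $[S'\rho^{-6},\rho^{-7}]$ | $(A_4-o(1))\rho^{10}$ | $A_4\rho^{10}/2$ |
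| $[\rho^{-7},(1-\epsilon)\tau_+]$ | $(C_T^{1-\epsilon}A_5^\epsilon-o(1))\rho^{12}$ | $(C_T+o(1))\rho^{12}$ |

Each row gives $\mathcal D>0$. Finally, (8) with $k=5$ gives $\mathcal D<0$ on $[(1+\epsilon)\tau_+,S\rho^{-10}]$. □

### C.5 Proof of the generic reversal

We return to the full parameter space and to excess over the Bayes risk. Assume $B\ge3$. The second-stage flows of Subsection C.3 converge to

$$\mathcal M_2=\{x\in\mathcal M_1:\ \hat\theta_{i+1}=0,\ \hat\beta_{i+1}=\bar p\text{ on every path }i\text{ in use}\}.$$

#### C.5.1 The potential of order five

**Lemma C.5 (The next potential).** *Both methods have a form of order 5 along $\mathcal M_2$, with $W_*=\Lambda_T\rho^4$. For one constant $v_5$, the Möbius potential is $v_5$ and the standard potential is*

$$v_5+\gamma_T\,\xi\,\hat\theta_3,\qquad \xi=(\hat m\hat\alpha_1)^{\rm o}.\tag{30}$$

*Proof.* Lemma C.1(c) applies to (21). For standard looping, use multiples of $\hat\theta_2$ and $\hat\beta_2(\pm1)-\bar p$. For Möbius Learning, use multiples of $\hat\theta$ and $b\sqrt{p^2+b^2}/(p^2-b^2)$, as in (22).

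Take any family within $O(\rho)$ of $\bar x\in\mathcal M_2$, and write $e=e_0+e'$. By (15),

$$\mathcal E=\tfrac12\langle\varpi_0e_0,e_0\rangle-\langle e_0,z^*+e_0\rangle+\langle e_0,z\rangle+\tfrac12\langle\varpi e',e'\rangle+O(\rho^4\|e'\|+\rho^8).$$

The first two terms depend on neither the parameters nor the method. By (14), their sum is $\Lambda_T\rho^6+v_5\rho^7+O(\rho^8)$ for some $v_5$.

The last two terms sum to at least $-C\rho^8$. For the family solving $\Pi_0e=\Pi_1e=0$, (20) gives $e'=O(\rho^4)$, and their sum is $O(\rho^8)$.

Finally, $(m\beta_i)^{\rm o}=O(\rho^3)$ and $\theta_{i+1}=O(\rho^2)$. Equations (11) and (13) therefore give
$$\langle e_0,z\rangle=\gamma_T\rho^7\operatorname{avg}_i\big[(\hat m\hat\alpha_i)^{\rm o}\hat\theta_{i+2}\big]+O(\rho^8).$$
For Möbius Learning, every offset vanishes on $\mathcal M_2$. Lemma C.1(a) completes the proof. □

The Möbius potential is constant, so Lemma C.1(b) gives a form of order 6. Its flow exists for some time $c>0$. Lemma C.2 yields

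$$\mathcal E_B=\Lambda_T\rho^6+v_5\rho^7+O(\rho^8),\qquad \Gamma\rho^{-4}\ell_\rho\le\tau\le c\rho^{-6}.\tag{31}$$

**Lemma C.6 (Almost every standard flow escapes).** *For almost every $x\in\mathcal O$, the quantity $Y=\gamma_T\xi\hat\theta_3$ is unbounded below along the flow $\zeta$ of (30). Once $Y<0$,*
$$\|\zeta\|\le C_x+2\sqrt{|Y|/c_0},$$
*where $c_0>0$ is independent of $x$.*

*Proof.* The manifold $\mathcal M_2$ is closed. It is the product of the coordinates of block 3 and a manifold carrying $\xi$. The values $\hat\alpha_1(\pm1)$ are unconstrained, and $\max_\sigma\hat m(\sigma)\ge p$. The tangential gradient $\nabla\xi$ is therefore bounded away from zero, and

$$-\dot Y=\|\nabla Y\|^2=\gamma_T^2\big(\tfrac{23}4\xi^2+\|\nabla\xi\|^2\hat\theta_3^2\big)\ge c(\xi^2+\hat\theta_3^2)\ge c_0|Y|.$$

The flow continues as long as $Y$ is bounded below, since the decrease of $Y$ equals $\int\|\dot\zeta\|^2$. If $Y$ ever becomes negative, it is thus unbounded below. Moreover $\frac d{ds}\sqrt{|Y|}\ge\frac12\sqrt{c_0}\|\dot\zeta\|$ from then on, which gives the norm bound.

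Suppose instead that $Y\ge0$ forever. Then either $\xi=\hat\theta_3=0$ initially, or both variables keep the same sign and decrease in modulus to zero. The coordinates outside block 3 follow the integral curve of $\nabla\xi$ through their starting point. Along that curve, write $\|\nabla\xi\|^2=\varphi(\xi)$. Dividing the two flow equations and integrating gives

$$\hat\theta_3(0)^2=\frac{23}2\int_0^{\xi(0)}\frac{u\,du}{\varphi(u)}.$$

The earlier standard flows neither move block 3 nor depend on it. With all other entries of $x$ fixed, this equation therefore permits at most two values of $x_{d_3}$. The escaping set is open by continuous dependence, so its complement in $\mathcal O$ is measurable. By Fubini's theorem, that complement is null. □

#### C.5.2 Growth of the reversed gap

The escape carries standard looping out of every ball of radius $O(\rho)$. The next estimate applies up to distance of order $\sqrt\rho$. Put $\Delta=\Lambda_T\rho^6-\mathcal E_1$.

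**Lemma C.7 (Gradient bound below the plateau).** *There are $\epsilon_0,C_1>0$, depending only on $B,T,L,p$, with the following property for standard looping. If $\epsilon\le\epsilon_0$, $\delta\le\epsilon\sqrt\rho$, $m(\pm1)>0$, and $\Delta\ge0$, then $m(\pm1)\ge\rho^{3/2}$ and*

$$\rho^5\Delta\le C_1\big(\|\nabla R\|^2+\epsilon\rho^{10}\delta^2+\rho^{11}\delta\big).\tag{32}$$

*Proof.* Implied constants are independent of $\epsilon$. Since $\rho\le\delta$, we have $\rho\le\epsilon^2$.

**1. The last block.** The assumption $\Delta\ge0$ gives $e=O(\rho^3)$. At position 1, the logit for token $\sigma$ is $b_{\rm out}+m(\sigma)(\sigma+O(\delta))$. Subtracting the two values and using positivity gives
$$m(1)+m(-1)=2p\rho(1+O(\delta)).$$
In particular $m=O(\rho)$. Comparing the $\mathsf SX$ terms of (11) and (14) now gives

$$m\beta_1=p\bar p\rho^2+O(\rho\delta^2).\tag{33}$$

Since $\beta_1=O(\epsilon\sqrt\rho)$, this proves the lower bound on $m$.

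**2. The residual.** Write $\lambda=\lambda_2+\alpha_2\lambda_3=g+\beta\mathsf SX$, with offset $\theta$. Then $\beta=\beta_2+O(\delta^2)$ and $y=\lambda+\beta\mathsf S\lambda_3+O(\delta^3)$. Hence

$$z\equiv m\beta_1\mathsf S\lambda+m\alpha_1\beta\,\mathsf S\lambda_3+O(\rho\delta^4+\rho^2\delta\|\beta\|).\tag{34}$$

By (13), (14), and (33),

$$e\equiv e_0+p\bar p\rho^2\big[\theta\iota+(\beta(X_{t-1})-\bar p\rho)X_{t-2}\big]+O\big(\rho\delta^2(|\theta|+\|\beta\|)+\rho\delta^4+\rho^4\big).$$

Because $\rho\delta^2\le\epsilon^2\rho^2$ and $e=O(\rho^3)$, absorption gives $|\theta|+\|\beta\|=O(\rho)$. The remainder is then $O(\epsilon^2\rho^3)$. The $\psi$ component of $e$ alone thus contributes $(\Lambda_T-O(\epsilon^2))\rho^6$ to $\frac12\|e\|^2$. Using (15) and $\Delta\ge0$, we conclude that

$$e=e_0+O(\epsilon\rho^3),\qquad \theta=O(\epsilon\rho),\qquad \beta=\bar p\rho+O(\epsilon\rho).\tag{35}$$

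**3. The deficit.** Put $\Xi=(m\alpha_1\beta)^{\rm o}$. Equations (13) and (33)–(35) give
$$\langle\psi,z\rangle=\nu\Xi\theta_3+O(\epsilon\rho^2\delta^2+\rho^3\delta).$$
Also $\mathcal E_1\ge\langle\psi,e\rangle^2/(2\nu)-O(\rho^7)$. With (14), this yields

$$\Delta\le C\big(\rho^3|\Xi\theta_3|+\epsilon\rho^5\delta^2+\rho^6\delta\big).\tag{36}$$

**4. Two test directions.** If $\|v\|=O(1)$ and $Dz[v]=O(\rho^2\delta)$, then (15) and (35) imply

$$\rho^3|\langle\psi,Dz[v]\rangle|\le C\big(\|\nabla R\|+\epsilon\rho^5\delta\big).\tag{37}$$

Each block has state derivative $O(\delta)$. All occurrences before the last three calls therefore contribute only $O(\rho\delta^3)=O(\epsilon^2\rho^2\delta)$ to $Dz[v]$.

First choose a token $\sigma$ with $m(\sigma)\ge p\rho/2$, and let $\phi$ be its indicator. Take $\dot\alpha_1=\phi$, $\dot g_1=-\phi g$, and $\dot\beta_1=-\phi\beta$. Then
$$Dz[v]=m\phi\,(y-\lambda-\beta\mathsf Sy)+O(\rho\delta^3)=m\phi\beta\,\mathsf S(\lambda_3-\lambda)+O(\rho\delta^3).$$
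The leading term has inner product $\frac12\nu\sigma m(\sigma)\beta(\sigma)(\theta_3-\theta)$ with $\psi$.

Next take $\dot g_3=1$ and $\dot g_2=-\alpha_2$. Then
$$Dz[v]=m\alpha_1\beta\mathbf 1_{\{t\ge2\}}+m\beta_1\mathsf S(\beta_2\mathbf 1_{\{t\ge2\}})+O(\rho\delta^3).$$
Here $\beta_2=O(\rho)$. By (13) and (33), the inner product with $\psi$ is $\nu\Xi+O(\rho\delta^3)$.

Both directions satisfy the hypotheses of (37). Together with (35), they give
$$\rho^5|\theta_3|+\rho^3|\Xi|\le C\big(\|\nabla R\|+\epsilon\rho^5\delta\big).$$
Multiply (36) by $\rho^5$ and insert these two bounds to obtain (32). □

*Proof of Theorem 3.* Take $x$ as in Lemma C.6. For large $M$, let $S$ be the time at which $Y=-M$. By Lemma C.2, at training time $S\rho^{-5}$,

$$\mathcal E_1=\Lambda_T\rho^6+(v_5-M+o(1))\rho^7.\tag{38}$$

By (12), the subsequent displacement up to time $c\rho^{-6}$ is at most $\sqrt{2c\Lambda_T}$. For small $c$, the iterates stay in $\mathcal G$ and the risk is nonincreasing. Comparing (38) with (31) proves the first line of (10).

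For the second line, choose the constants in the following order. Set
$$K=4\max\{c_0^{-1/2},\sqrt{2C_1+1}\},$$
fix $\epsilon\le\epsilon_0$ with $C_1\epsilon K^2\le\frac14$, and put $c_*=\epsilon^2/K^2$. None of these depends on $x$. Then increase $M$ until $C_1K\sqrt{2/M}\le\frac14$ and, at time $S\rho^{-5}$,

$$\Delta\ge\tfrac12M\rho^7,\qquad \delta\le K\rho^{-5/2}\sqrt\Delta,\qquad m(\pm1)>0.\tag{39}$$

This is possible by (38) and the norm bound in Lemma C.6. Positivity holds because $\hat m\hat\beta_1=p\bar p$ along the flow.

We show that (39) persists while $\Delta<c_*\rho^6$. In this range $\delta\le\epsilon\sqrt\rho$, so Lemma C.7 applies. By (39) and the choice of constants, the last two terms in (32) contribute at most $\frac12\rho^5\Delta$. Hence
$$\|\nabla R_n\|^2\ge\frac{\rho^5\Delta_n}{2C_1},\qquad \Delta_{n+1}\ge\Delta_n+\frac\eta2\|\nabla R_n\|^2.$$
These inequalities imply

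$$\sqrt{\Delta_{n+1}}-\sqrt{\Delta_n}\ge\frac{\eta\|\nabla R_n\|^2}{4\sqrt{\Delta_n+\eta\|\nabla R_n\|^2/2}}\ge\frac{\rho^{5/2}}K\|\Theta_{n+1}-\Theta_n\|.$$

This preserves the first two conditions in (39). The third persists because $m(\pm1)\ge\rho^{3/2}$, while one step has length $O(\rho^3)$.

Throughout this phase, $\Delta_{n+1}\ge(1+\eta\rho^5/(4C_1))\Delta_n$. Thus $\Delta$ reaches $c_*\rho^6$ within time $O(\rho^{-5}\ell_\rho)$, and monotonicity maintains that bound up to $c\rho^{-6}$. Now (31) and $\mathcal E_1\ge0$ give the second line of (10), after halving $c_*$.

For sharpness, perturb a paired reset only in $\hat\alpha_1$ and $x_{d_3}$, by an arbitrarily small amount with $\hat\alpha_1^{\rm o}\hat\theta_3>0$. The earlier standard flows leave these quantities unchanged and end with $\hat m=p$. Hence $Y(0)>0$, and by continuity the same holds for all nearby $x$. On a short interval of flow time, $Y$ stays bounded below by a positive constant. Equations (19) and (31) then give
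$$\mathcal D(N)=\rho^7\big[Y(\rho^5\tau)+o(1)\big]>0,\qquad \Gamma'\rho^{-4}\ell_\rho\le\tau\le c'\rho^{-5}.\qquad\square$$
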